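\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\pa}[1]{\left(#1\right)}
\newcommand{\cro}[1]{\left[#1\right]}

\begin{document}

\title{Bennett's inequality with its classical constants\\ for randomly permuted sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Randomly permuted sums are the basic statistics of permutation tests. The Bernstein-type inequalities known for them, such as Albert's, have larger constants than their counterparts for independent variables. This article shows that no loss is necessary. For every $n$ and every real $n\times n$ array, the permuted sum satisfies the inequalities of Bennett and Bernstein with their classical constants. The variance parameter is the exact variance, and the scale parameter is the largest increase of the conditional mean caused by revealing one value of the permutation. In the bound on the Laplace transform, neither parameter can be lowered for any $n\geq 3$. The proof rests on a new upper bound for permanents, obtained by an induction carried out at an extremal array. The result is extended to arrays with random, possibly unbounded, entries, and is applied to permutation tests of independence.
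\end{abstract}

\section{Introduction and motivation}
\label{sct:intro}

Let $n\geq 2$, let $a=(a_{i,j})_{1\leq i,j\leq n}$ be a real array, and let $\Pi$ be uniformly distributed on the set $\mathfrak S_n$ of permutations of $\{1,\dots,n\}$. We study the deviations of
$$Z_n=\sum_{i=1}^n a_{i,\Pi(i)}$$
from its mean. Following Hoeffding \cite{Hoe51}, introduce the array
\begin{equation}
\label{eq:d}
d_{i,j}=\frac1{n^2}\sum_{k,l=1}^n\pa{a_{i,j}-a_{k,j}-a_{i,l}+a_{k,l}},
\end{equation}
whose rows and columns sum to zero. One has $Z_n-\E Z_n=\sum_i d_{i,\Pi(i)}$ and, by \cite[Theorem 2]{Hoe51},
\begin{equation}
\label{eq:var}
\sigma^2:=\Var(Z_n)=\frac1{n-1}\sum_{i,j=1}^n d_{i,j}^2 .
\end{equation}
We also write $M=\max_{i,j}|a_{i,j}|$ and $V=\frac1n\sum_{i,j}a_{i,j}^2$.

Asymptotically, $Z_n$ resembles a sum of independent variables. It is Gaussian under the conditions of the combinatorial central limit theorem \cite{Hoe51}, and Poissonian when it counts fixed points. The calibration of a permutation test on a small sample calls for a non-asymptotic form of this resemblance. The benchmark is the following classical result (see \cite{Ben62} and \cite[Chapter 2]{BLM13}), in which
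$$K(u)=\frac{e^u-1-u}{u^2}=\int_0^1(1-s)e^{su}\,ds
\qquad\text{and}\qquad h(u)=(1+u)\ln(1+u)-u .$$
Note that $K$ is positive and increasing on $\R$.

\begin{thm}[Bennett's and Bernstein's inequalities]
\label{thm:classical}
Let $S$ be a sum of independent centered variables, each at most $b>0$, and assume that $v=\Var(S)$ is positive and finite. Then, for all $\lambda,t,x>0$, one has $\ln\E e^{\lambda S}\leq v\lambda^2K(\lambda b)$,
$$\PP(S\geq t)\leq\exp\pa{-\frac v{b^2}h\pa{\frac{bt}v}}
\qquad\text{and}\qquad
\PP\pa{S\geq\sqrt{2vx}+\frac{bx}3}\leq e^{-x}.$$
\end{thm}

For permuted sums, Chatterjee \cite{Cha07} obtained a Bernstein-type inequality for non-negative arrays by exchangeable pairs. Bercu, Delyon and Rio \cite[Theorem 4.3]{BDR15} treated real arrays by martingales. Albert \cite[Theorem 2.1 and Corollary 2.2]{Alb19} then derived the following bounds from Talagrand's convex distance inequality (we have rescaled $x$).

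\begin{thm}[Albert, 2019]
\label{thm:Albert}
For all $x,t>0$,
\begin{align}
\PP\pa{|Z_n-\E Z_n|\geq 8\sqrt{2Vx}+32Mx}&\leq 16e^{1/16}e^{-x},\label{eq:Albert1}\\
\PP\pa{|Z_n-\E Z_n|\geq t}&\leq 16e^{1/16}\exp\pa{-\frac{t^2}{256(\sigma^2+Mt)}}.\label{eq:Albert2}
\end{align}
\end{thm}

Zero bias couplings give the right constant in front of the variance, but not the right scale. The next statement is part of \cite[Theorem 3.1]{GI14}, which also contains a bound with an exponent of order $t\ln t$.

\begin{thm}[Goldstein and I\c{s}lak, 2014]
\label{thm:GI}
Let $n\geq3$ and $\|a\|=\max_{i,j}|a_{i,j}-\frac1n\sum_l a_{i,l}|$. For all $t>0$,
$$\PP\pa{Z_n-\E Z_n\geq t}\leq\exp\pa{-\frac{t^2}{2\sigma^2+16\|a\|t}}.$$
\end{thm}

The modified log-Sobolev inequality on $\mathfrak S_n$ leads to moment estimates \cite{APS22}, and to an inequality of Bennett's shape \cite[Theorem 3.1]{Pol23}.

\begin{thm}[Polaczyk, 2023]
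\label{thm:Pol}
If $M\leq1$ and $\E Z_n=0$, then for all $t>0$,
$$\PP(Z_n\geq t)\leq 2\exp\pa{-\frac t{36}\ln\pa{1+\frac t{36V}}}.$$
\end{thm}

Finally, the Laplace transform of $Z_n$ is a normalized permanent, so that upper bounds on permanents imply concentration. This is done in \cite[Section 4]{Ebe16} with the inequality of Carlen, Lieb and Loss \cite{CLL06}, which is the case $p=2$ of the following result \cite[Corollary 1.14]{BC24}.

\begin{thm}[Bristiel and Caputo, 2024]
\label{thm:BC}
If $p\geq n\ln n/\ln(n!)$, then $\E e^{Z_n}\leq\prod_{i}\big(\frac1n\sum_j e^{pa_{i,j}}\big)^{1/p}$.
\end{thm}

Applied to the array $\lambda d$, this yields Bennett's inequality with parameters $(\gamma_n\sigma^2,\gamma_nb)$, where
\begin{equation}
\label{eq:b}
b=\frac n{n-1}\max_{i,j}d_{i,j}=\max_{i,j}\E\cro{Z_n\mid\Pi(i)=j}-\E Z_n
\end{equation}
and $\gamma_n=(n-1)\ln n/\ln(n!)$. The factor $\gamma_n$ exceeds $1$ for all $n\geq 3$ and tends to $1$ slowly: $\gamma_n-1\sim1/\ln n$, and $\gamma_{100}\approx1.25$. Since the range of $p$ in Theorem \ref{thm:BC} is optimal, a better choice of $p$ cannot remove it. Smaller corrections are known for arrays of product form, which correspond to weighted sums of exchangeable variables. Barber \cite{Bar24} obtains Hoeffding and Bernstein bounds with corrections of order $\ln n/n$. Lee and Kim \cite{LK26} reach the order $1/n$ in the Hoeffding bound, and leave the Bernstein case open.

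\paragraph{}
We prove that Theorem \ref{thm:classical} holds without any correction for $S=Z_n-\E Z_n$, with $v=\sigma^2$ and $b$ given by \eqref{eq:b}, for every $n$ and every array. In particular,
$$\PP\pa{|Z_n-\E Z_n|\geq\sqrt{2\sigma^2x}+\tfrac43Mx}\leq2e^{-x},$$
where the constant $2$ under the root is optimal and, given this constant, so is $4/3$.

\paragraph{}
Section \ref{sct:main} contains the statements. The bound on permanents is given in Section \ref{sct:perm}, and the main result, Theorem \ref{thm:main}, in Section \ref{sct:det}. Its optimality is the subject of Section \ref{sct:opt}, and Section \ref{sct:rand} extends it to random entries. Section \ref{sct:test} gives an explicit critical value for a test of independence. All proofs are gathered in Section \ref{sct:proofs}.

\section{Bennett and Bernstein inequalities for permuted sums}
\label{sct:main}

We begin with some notation. For $y\in\R^n$, let $\bar y$ be the mean of its coordinates, and let $y^{(j)}\in\R^{n-1}$ be the vector obtained by deleting the $j$-th one. The $i$-th row of an array $a$ is denoted by $a_i$. For $n\geq2$, set
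$$b_j(y)=\frac1{n-1}\sum_{l\neq j}(y_j-y_l)_+
\qquad\text{and}\qquad
v_j(y)=\frac1{n-1}\sum_{l\neq j}(y_j-y_l)_+^2 .$$
These quantities satisfy
\begin{equation}
\label{eq:bv}
\frac1n\sum_{j}v_j(y)=\frac1{n-1}\sum_j(y_j-\bar y)^2,\qquad
\max_jb_j(y)=\frac n{n-1}\Big(\max_jy_j-\bar y\Big),\qquad
b_j(y)^2\leq v_j(y).
\end{equation}
Indeed, $\sum_{j,l}(y_j-y_l)_+^2=n\sum_j(y_j-\bar y)^2$, the number $b_j(y)$ is largest when $y_j$ is, and the last relation is Jensen's inequality.

\subsection{A row-wise bound for the Laplace transform}
\label{sct:perm}

For a real $n\times n$ array $a$, with $n\geq 1$, let
$$L_n(a)=\ln\pa{\frac1{n!}\sum_{\pi\in\mathfrak S_n}\exp\sum_{i=1}^na_{i,\pi(i)}},$$
so that $n!\,e^{L_n(a)}$ is the permanent of $(e^{a_{i,j}})_{i,j}$. We bound $L_n(a)$ by a sum over the rows of $a$. Denote by $e_r$ the elementary symmetric polynomial of degree $r$, and set
$$Q_k(u)=\sum_{r=0}^k\frac{(k-r)!}{k!}\,e_r(u),\qquad u\in\R^k,$$
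with $Q_0=1$. The contribution of a row $y\in\R^n$ is
\begin{equation}
\label{eq:G}
G_n(y)=\bar y+\frac1n\sum_{j=1}^n\int_{-\infty}^{y_j}\Big[Q_{n-1}\Big(\big((t-y_l)_+\big)_{l\neq j}\Big)-1\Big]dt .
\end{equation}
For instance, $G_1(y)=y_1$ and $G_2(y)=\bar y+(y_1-y_2)^2/4$. The function $G_n$ is continuous, and adding a constant to all coordinates of $y$ adds that constant to $G_n(y)$. It is designed to satisfy the two relations of the next lemma, in which the same remainder appears.

\begin{lm}
\label{lm:key}
Let $n\geq2$ and $y\in\R^n$, and set
$$R_j(y)=\frac1{(n-1)!}\int_{-\infty}^{y_j}\prod_{l\neq j}(t-y_l)_+\,dt\ \geq0 .$$
Then
\begin{equation}
\label{eq:average}
G_n(y)=\frac1n\sum_{j=1}^n\cro{G_{n-1}(y^{(j)})+R_j(y)}.
\end{equation}
Moreover, the partial derivatives of $G_n$ exist everywhere, and $D_j(y):=n\,\partial_jG_n(y)$ satisfies
\begin{equation}
\label{eq:deriv}
D_j(y)\geq1\quad\Longrightarrow\quad y_j-\ln D_j(y)\leq G_{n-1}(y^{(j)})+R_j(y).
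\end{equation}
\end{lm}

The second lemma compares $G_n$ with simpler quantities. Inequality \eqref{eq:increment} is needed only for random entries.

\begin{lm}
\label{lm:size}
Let $n\geq2$, $y\in\R^n$ and $\eta\in[0,\infty)^n$. Then
\begin{gather}
\frac1{2n}\sum_{j=1}^nv_j(y)\ \leq\ G_n(y)-\bar y\ \leq\ \frac1n\sum_{j=1}^nv_j(y)K\big(b_j(y)\big),\label{eq:size}\\
G_n(y+\eta)-G_n(y)\leq\frac1n\sum_{j=1}^ne^{b_j(y)}\pa{e^{\eta_j}-1}.\label{eq:increment}
\end{gather}
\end{lm}

Together, they lead to the bound on permanents.

\begin{prop}
\label{prop:perm}
For every $n\geq1$ and every real $n\times n$ array $a$,
\begin{equation}
\label{eq:perm}
L_n(a)\leq\sum_{i=1}^nG_n(a_i).
\end{equation}
Consequently, for $n\geq2$ and $\lambda\geq0$,
\begin{equation}
\label{eq:laplace}
\ln\E e^{\lambda(Z_n-\E Z_n)}\leq\frac{\lambda^2}n\sum_{i,j=1}^nv_j(a_i)\,K\big(\lambda b_j(a_i)\big).
\end{equation}
\end{prop}

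\emph{Comment:} The proof uses two classical ideas. The first is to establish a row-wise bound by induction on the minors, as in Schrijver's proof \cite{Sch78} of the Br\'egman--Minc inequality. The second is to read the minors of an extremal matrix from the first-order conditions, as Marcus and Newman \cite{MN59} did for van der Waerden's problem. At an extremal array, we need the induction hypothesis for only one minor in each column, and we may choose this minor so that \eqref{eq:deriv} applies.

\subsection{Concentration of permuted sums of real numbers}
\label{sct:det}

Applying \eqref{eq:laplace} to the array $d$ gives the main result. We exclude the case $\sigma=0$, in which $Z_n$ is constant.

\begin{thm}
\label{thm:main}
Let $n\geq2$, let $a$ be a real array with $\sigma^2=\Var(Z_n)>0$, and let $b=\frac n{n-1}\max_{i,j}d_{i,j}$. Then, for all $\lambda\geq0$,
\begin{equation}
\label{eq:mainLaplace}
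\ln\E e^{\lambda(Z_n-\E Z_n)}\leq\sigma^2\lambda^2K(\lambda b)=\frac{\sigma^2}{b^2}\pa{e^{\lambda b}-1-\lambda b},
\end{equation}
and for all $t,x>0$,
\begin{gather}
\PP\pa{Z_n-\E Z_n\geq t}\leq\exp\pa{-\frac{\sigma^2}{b^2}h\pa{\frac{bt}{\sigma^2}}}\leq\exp\pa{-\frac{t^2}{2(\sigma^2+bt/3)}},\label{eq:mainBennett}\\
\PP\pa{Z_n-\E Z_n\geq\sqrt{2\sigma^2x}+\frac{bx}3}\leq e^{-x}.\label{eq:mainBernstein}
\end{gather}
These inequalities remain true if $(\sigma^2,b)$ is replaced by $(\sigma^2,2\|a\|)$, by $(\sigma^2,4M)$, or by $(\frac n{n-1}V,2M)$.
\end{thm}

As in the independent case, the upper tail requires only an upper bound on the centered entries. The lower tail follows by changing $a$ into $-a$. In the parameters of Theorem \ref{thm:Albert}, we obtain the following.

\begin{coro}
\label{coro:two}
Under the assumptions of Theorem \ref{thm:main}, for all $x,t>0$,
\begin{align}
\PP\pa{|Z_n-\E Z_n|\geq\sqrt{\tfrac{2n}{n-1}Vx}+\tfrac23Mx}&\leq2e^{-x},\label{eq:two1}\\
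\PP\pa{|Z_n-\E Z_n|\geq\sqrt{2\sigma^2x}+\tfrac43Mx}&\leq2e^{-x},\label{eq:two2}\\
\PP\pa{|Z_n-\E Z_n|\geq t}&\leq2\exp\pa{-\frac{t^2}{2\sigma^2+\frac83Mt}}.\label{eq:two3}
\end{align}
\end{coro}

\emph{Comments:} Inequalities \eqref{eq:two1} and \eqref{eq:two3} improve every constant in \eqref{eq:Albert1} and \eqref{eq:Albert2}. The pair $(\sigma^2,2\|a\|)$ replaces the constant $16$ of Theorem \ref{thm:GI} by $4/3$. Since $h(u)\geq\frac u2\ln(1+u)$ for $u\geq 0$, the pair $(\frac n{n-1}V,2M)$ replaces the bound of Theorem \ref{thm:Pol} by $\exp(-\frac t4\ln(1+t/V))$. Finally, the factor $\gamma_n$ coming from Theorem \ref{thm:BC} disappears from both parameters.

\subsection{Optimality of the constants}
\label{sct:opt}

Let $N_\theta$ denote a Poisson variable with mean $\theta$. The number of fixed points shows that Theorem \ref{thm:main} is sharp in each dimension, including the factor $n/(n-1)$ in $b$.

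\begin{prop}
\label{prop:opt}
\begin{enumerate}
\item Let $n\geq3$ and $a_{i,j}=\ind{i=j}$. Then $\sigma^2=b=1$ and, for $\lambda>0$,
\begin{equation}
\label{eq:fixed}
\ln\E e^{\lambda(Z_n-\E Z_n)}=\lambda^2K(\lambda)+\ln\PP\pa{N_{e^\lambda-1}\leq n}.
\end{equation}
In particular, \eqref{eq:mainLaplace} becomes false if either $\sigma^2$ or $b$ is replaced by a smaller number. Moreover, for integers $2\leq k\leq n-2$,
$$\frac{e^{-h(k-1)}}{3\sqrt k}\leq\PP\pa{Z_n-\E Z_n\geq k-1}\leq e^{-h(k-1)}.$$
\item Let $c_1,c_2,C$ be positive constants such that
$$\PP\pa{Z_n-\E Z_n\geq\sqrt{c_1\sigma^2x}+c_2Mx}\leq Ce^{-x}$$
for all $n$, all arrays with $\sigma>0$ and all $x>0$. Then $c_1\geq2$, and if $c_1=2$ then $c_2\geq4/3$.
\end{enumerate}
\end{prop}

The last term of \eqref{eq:fixed} tends to $0$ as $n\to\infty$. Hence $K$ is, at every point of $(0,\infty)$, the smallest function for which \eqref{eq:mainLaplace} holds in all dimensions.

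\subsection{Concentration of permuted sums of random variables}
\label{sct:rand}

We now allow random entries, as is usual for the combinatorial central limit theorem \cite{HC78}. Let $(Y_{i,j})$ be an array of square integrable variables whose rows are independent of each other and of $\Pi$. Let $S_n=\sum_iY_{i,\Pi(i)}$. Define $d$ by \eqref{eq:d} from $a_{i,j}=\E Y_{i,j}$, and set
$$b_{i,j}=b_j(d_i),\qquad v_{i,j}=v_j(d_i),\qquad W_{i,j}=b_{i,j}+Y_{i,j}-\E Y_{i,j}.$$

\begin{thm}
\label{thm:rand}
Assume that $\Var(S_n)>0$.
\begin{enumerate}
\item If $W_{i,j}\leq c$ almost surely for all $i,j$, then \eqref{eq:mainLaplace}, \eqref{eq:mainBennett} and \eqref{eq:mainBernstein} hold for $S_n$, with $(\Var(S_n),c)$ in place of $(\sigma^2,b)$.
\item Let $v\geq\Var(S_n)$ and $c>0$ be such that, for all integers $k\geq3$,
$$\frac1n\sum_{i,j=1}^n\cro{\pa{v_{i,j}-b_{i,j}^2}b_{i,j}^{k-2}+\E\big[(W_{i,j})_+^k\big]}\leq\frac{k!}2vc^{k-2}.$$
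Then $\PP\big(S_n-\E S_n\geq\sqrt{2vx}+cx\big)\leq e^{-x}$ for all $x>0$.
\end{enumerate}
\end{thm}

\emph{Comment:} For deterministic entries, the first item gives back \eqref{eq:mainLaplace}--\eqref{eq:mainBernstein}. If $Y_{i,j}=X_i$ for all $j$, then $d=0$ and $W_{i,j}=X_i-\E X_i$. The two items then reduce to Theorem \ref{thm:classical} and to Bernstein's inequality under the usual moment condition for independent centered variables.

\section{Application to independence testing}
\label{sct:test}

We take up the setting of \cite[Section 3]{Alb19}. One observes i.i.d.\ pairs $(X_i^1,X_i^2)$, $1\leq i\leq n$, and tests whether the two coordinates are independent. Given a bounded measurable function $\varphi$, let $a_{i,j}=\varphi(X_i^1,X_j^2)$, let $d$, $\sigma$ and $b$ be computed from this array, and set
$$T=\frac1{n-1}\sum_{i=1}^nd_{i,i}\qquad\text{and}\qquad T^\Pi=\frac1{n-1}\sum_{i=1}^nd_{i,\Pi(i)},$$
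where $\Pi$ is independent of the sample. The permutation test of level $\alpha$ rejects independence when $T$ exceeds the $(1-\alpha)$-quantile $q_{1-\alpha}$ of $T^\Pi$ given the sample. In \cite[Proposition 3.1]{Alb19}, this quantile is bounded up to universal constants. Theorem \ref{thm:main} gives a bound that can itself serve as a critical value.

\begin{prop}
\label{prop:test}
Let $n\geq4$ and $\alpha,\beta\in(0,1)$. Then
$$q_{1-\alpha}\leq c_\alpha:=\frac1{n-1}\pa{\sigma\sqrt{2\ln(1/\alpha)}+\frac b3\ln(1/\alpha)},$$
so that the test which rejects when $T>c_\alpha$ has level $\alpha$. Assume moreover that
$s^2=\E[\varphi^2(X_1^1,X_1^2)]+\E[\varphi^2(X_1^1,X_2^2)]$ is positive. Then both tests have a second kind error rate at most $\beta$ whenever
\begin{equation}
\label{eq:power}
\E T\geq\frac{2s}{n-1}\sqrt{\frac{n\ln(1/\alpha)}\beta}+\frac{4\|\varphi\|_\infty}{3n}\ln(1/\alpha)+s\sqrt{\frac{10}{n\beta}} .
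\end{equation}
\end{prop}

The value $c_\alpha$ is computed in $O(n^2)$ operations without sampling any permutation. This is useful at the very small levels required when many tests are aggregated.

\section{Proofs}
\label{sct:proofs}

\subsection{Proof of Lemma \ref{lm:key}}

\paragraph{First step: preliminary study.}
Let $k\geq1$. One has $\partial_le_r(u)=e_{r-1}(u^{(l)})$ for $r\geq1$, and $\sum_le_r(u^{(l)})=(k-r)e_r(u)$ for $r\leq k-1$. Inserting these relations in the definition of $Q_k$ gives
\begin{equation}
\label{eq:Q}
\partial_lQ_k(u)=\frac1kQ_{k-1}(u^{(l)})
\qquad\text{and}\qquad
\frac1k\sum_{l=1}^kQ_{k-1}(u^{(l)})=Q_k(u)-\frac{u_1\cdots u_k}{k!}.
\end{equation}

Fix $y\in\R^n$ and $t_0<\min_ly_l$. For $j\neq l$, define
\begin{align*}
q_j(t)&=Q_{n-1}\Big(\big((t-y_r)_+\big)_{r\neq j}\Big),&
q_{j,l}(t)&=Q_{n-2}\Big(\big((t-y_r)_+\big)_{r\notin\{j,l\}}\Big),\\
p_j(t)&=\frac1{(n-1)!}\prod_{r\neq j}(t-y_r)_+,&
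g_j(t)&=\frac1{n-1}\sum_{r\neq j}q_{j,r}(t)\ind{t<y_r}.
\end{align*}
None of these four functions depends on $y_j$, and $q_{j,l}=q_{l,j}$. One has $q_j\geq1$, $q_{j,l}\geq1$ and $p_j\geq0$, with equalities for $t\leq t_0$. Therefore $R_j(y)=\int_{t_0}^{y_j}p_j$, and \eqref{eq:G} reads
\begin{align}
G_n(y)&=t_0+\frac1n\sum_{l=1}^n\int_{t_0}^{y_l}q_l,\label{eq:Gn}\\
G_{n-1}(y^{(j)})&=t_0+\frac1{n-1}\sum_{l\neq j}\int_{t_0}^{y_l}q_{j,l}=t_0+\int_{t_0}^\infty g_j .\label{eq:Gn1}
\end{align}
The second identity in \eqref{eq:Q}, with $k=n-1$, becomes
\begin{equation}
\label{eq:qsum}
\frac1{n-1}\sum_{l\neq j}q_{j,l}=q_j-p_j .
\end{equation}

\paragraph{Second step: proof of \eqref{eq:average}.}
Average \eqref{eq:Gn1} over $j$, exchange the two sums and use \eqref{eq:qsum} and \eqref{eq:Gn}:
$$\frac1n\sum_{j=1}^nG_{n-1}(y^{(j)})=t_0+\frac1n\sum_{l=1}^n\int_{t_0}^{y_l}(q_l-p_l)=G_n(y)-\frac1n\sum_{l=1}^nR_l(y).$$

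\paragraph{Third step: computation of the derivative.}
Fix $j$, and let $y_j=s$ vary in $(t_0,\infty)$ while the other coordinates stay fixed. The polynomial $Q_{n-1}$ is affine in each variable. So, for $l\neq j$, the first identity in \eqref{eq:Q} shows that
$$q_l(t)-\frac{(t-s)_+}{n-1}\,q_{j,l}(t)$$
does not depend on $s$. By \eqref{eq:Gn}, up to an additive term independent of $s$, the quantity $nG_n(y)$ is thus equal to
$$\int_{t_0}^sq_j(t)\,dt+\frac1{n-1}\sum_{l\neq j}\int_{t_0}^{y_l}(t-s)_+\,q_{j,l}(t)\,dt
=\int_{t_0}^sq_j(t)\,dt+\int_s^\infty(t-s)g_j(t)\,dt .$$
The function $q_j$ is continuous, and $g_j$ is bounded and vanishes for large $t$. This expression is therefore continuously differentiable in $s$, and
\begin{equation}
\label{eq:D}
D_j(y)=q_j(y_j)-I_j,\qquad\text{where}\quad I_j=\int_{y_j}^\infty g_j\ \geq0 .
\end{equation}

\paragraph{Fourth step: proof of \eqref{eq:deriv}.}
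The function $q_j$ is continuous and piecewise polynomial. For $t\notin\{y_1,\dots,y_n\}$, the first identity in \eqref{eq:Q} and \eqref{eq:qsum} give
$$q_j'(t)=\frac1{n-1}\sum_{l\neq j}q_{j,l}(t)\ind{t>y_l}=q_j(t)-p_j(t)-g_j(t).$$
Since $q_j\geq1$ and $p_j+g_j\geq0$, it follows that $(\ln q_j)'\geq1-p_j-g_j$. We integrate over $[t_0,y_j]$, and use $q_j(t_0)=1$ and \eqref{eq:Gn1}:
\begin{equation}
\label{eq:logq}
\ln q_j(y_j)\geq y_j-t_0-R_j(y)-\int_{t_0}^{y_j}g_j=y_j-R_j(y)-G_{n-1}(y^{(j)})+I_j .
\end{equation}
Now assume that $D_j(y)\geq1$. By \eqref{eq:D},
$$\ln q_j(y_j)=\ln D_j(y)+\ln\pa{1+\frac{I_j}{D_j(y)}}\leq\ln D_j(y)+I_j .$$
Comparing with \eqref{eq:logq}, the terms $I_j$ cancel and \eqref{eq:deriv} follows.

\subsection{Proof of Lemma \ref{lm:size}}

We keep the notation of the previous proof. For $k\geq1$ and $u\in[0,\infty)^k$, Maclaurin's inequality \cite[Theorem 52]{HLP52} states that $e_r(u)\leq\binom kr\bar u^{\,r}$. Hence
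\begin{equation}
\label{eq:Mac}
1+\bar u\leq Q_k(u)\leq\sum_{r=0}^k\frac{\bar u^{\,r}}{r!}\leq e^{\bar u}.
\end{equation}

\paragraph{First step: proof of \eqref{eq:size}.}
Fix $j$ and set
$$A(t)=\frac1{n-1}\sum_{l\neq j}(t-y_l)_+^2\qquad\text{and}\qquad B(t)=\frac1{n-1}\sum_{l\neq j}(t-y_l)_+ .$$
Then $A(y_j)=v_j(y)$, $B(y_j)=b_j(y)$ and $A'=2B$. By \eqref{eq:Mac}, $B\leq q_j-1\leq e^B-1$.

Outside a finite set, $B'(t)=\frac1{n-1}\sum_{l\neq j}\ind{t>y_l}$, and the Cauchy--Schwarz inequality gives $B^2\leq AB'$. Since $K'\geq0$ and the derivative of $u^2K(u)$ is $e^u-1$,
$$\big(AK(B)\big)'=2BK(B)+AB'K'(B)\geq2BK(B)+B^2K'(B)=e^B-1 .$$
Thus $A'/2\leq q_j-1\leq(AK(B))'$ outside a finite set. Integration over $[t_0,y_j]$ yields
$$\frac{v_j(y)}2\leq\int_{-\infty}^{y_j}(q_j-1)\leq v_j(y)K\big(b_j(y)\big),$$
and \eqref{eq:size} follows by averaging over $j$.

\paragraph{Second step: proof of \eqref{eq:increment}.}
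By \eqref{eq:D} and \eqref{eq:Mac}, $D_j(z)\leq e^{b_j(z)}$ for every $z\in\R^n$. Move from $y$ to $y+\eta$ by increasing one coordinate at a time. While the $j$-th coordinate moves, the current point $z$ satisfies $z_j=y_j+s$ with $0\leq s\leq\eta_j$, and $z_l\geq y_l$ for all $l$. Hence $b_j(z)\leq b_j(y)+s$. This move therefore increases $G_n$ by at most
$$\frac1n\int_0^{\eta_j}e^{b_j(y)+s}\,ds=\frac1ne^{b_j(y)}\pa{e^{\eta_j}-1}.$$
Summing over $j$ gives \eqref{eq:increment}.

\subsection{Proof of Proposition \ref{prop:perm}}

We prove \eqref{eq:perm} by induction on $n$. It is an equality for $n=1$. Let $n\geq2$, and assume that it holds for all arrays of size $n-1$.

\paragraph{First step: existence of an extremal array.}
The function $\Phi(a)=L_n(a)-\sum_iG_n(a_i)$ is continuous, and it is unchanged when a constant is added to a row. If all rows of $a$ sum to zero, then the Cauchy--Schwarz inequality, the lower bound in \eqref{eq:size} and \eqref{eq:bv} give
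$$\Phi(a)\leq\Big(n\sum_{i,j}a_{i,j}^2\Big)^{1/2}-\frac1{2(n-1)}\sum_{i,j}a_{i,j}^2 .$$
So $\Phi$ tends to $-\infty$ at infinity on this subspace, and attains a maximum there. By invariance, this is a maximum over all of $\R^{n\times n}$. In the next two steps, $a$ denotes a maximizer. It suffices to prove that $\Phi(a)\leq0$.

\paragraph{Second step: first-order conditions.}
Let $a^{(i,j)}$ be the array $a$ without its $i$-th row and $j$-th column, and set
\begin{equation}
\label{eq:w}
w_{i,j}=n\frac{\partial L_n}{\partial a_{i,j}}(a)
=n\,\frac{\sum_{\pi:\,\pi(i)=j}\exp\sum_ka_{k,\pi(k)}}{\sum_{\pi}\exp\sum_ka_{k,\pi(k)}}
=\exp\pa{a_{i,j}+L_{n-1}(a^{(i,j)})-L_n(a)}.
\end{equation}
The quotient in \eqref{eq:w} shows that $\sum_iw_{i,j}=n$ for each $j$. The partial derivatives of $\Phi$ exist by Lemma \ref{lm:key}, and they vanish at $a$. Hence
$$w_{i,j}=D_j(a_i)\qquad\text{for all }i,j.$$

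\paragraph{Third step: one minor in each column.}
Fix a column $j$. Since $\sum_iw_{i,j}=n$, there is a row $i$ such that $D_j(a_i)=w_{i,j}\geq1$. We take logarithms in \eqref{eq:w}, then apply \eqref{eq:deriv} to $a_i$ and the induction hypothesis to $a^{(i,j)}$:
\begin{align*}
L_n(a)&=a_{i,j}-\ln D_j(a_i)+L_{n-1}(a^{(i,j)})\\
&\leq G_{n-1}(a_i^{(j)})+R_j(a_i)+\sum_{k\neq i}G_{n-1}(a_k^{(j)})\\
&\leq\sum_{k=1}^n\cro{G_{n-1}(a_k^{(j)})+R_j(a_k)}.
\end{align*}
The last line uses $R_j\geq0$. It no longer involves $i$, and it holds for every $j$. Averaging over $j$ and applying \eqref{eq:average} to each row gives $L_n(a)\leq\sum_kG_n(a_k)$. This completes the induction.

\paragraph{Fourth step: proof of \eqref{eq:laplace}.}
Let $a$ be arbitrary again. Since $\E Z_n=\sum_i\bar a_i$, inequality \eqref{eq:perm} gives
$$\ln\E e^{\lambda(Z_n-\E Z_n)}\leq\sum_{i=1}^n\cro{G_n(\lambda a_i)-\lambda\bar a_i}.$$
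We conclude by the upper bound in \eqref{eq:size}, since $v_j(\lambda y)=\lambda^2v_j(y)$ and $b_j(\lambda y)=\lambda b_j(y)$ for $\lambda\geq0$.

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{coro:two}}
\label{sct:proofmain}

\paragraph{First step: the Laplace transform.}
The rows of $d$ sum to zero, so \eqref{eq:bv} and \eqref{eq:var} give
\begin{equation}
\label{eq:weights}
\frac1n\sum_{i,j}v_j(d_i)=\sigma^2\qquad\text{and}\qquad\max_{i,j}b_j(d_i)=b .
\end{equation}
Note that $b>0$ because $\sigma>0$. As $K$ is increasing, \eqref{eq:laplace} applied to $d$ proves \eqref{eq:mainLaplace}.

The right-hand side of \eqref{eq:mainLaplace} increases with both parameters. The terms of \eqref{eq:d} with $k=i$ or $l=j$ vanish, so $d_{i,j}\leq4M(n-1)^2/n^2$, that is,
\begin{equation}
\label{eq:bM}
b\leq\frac{4(n-1)}nM .
\end{equation}
Similarly, $d_{i,j}=\frac1n\sum_{k\neq i}[(a_{i,j}-\bar a_i)-(a_{k,j}-\bar a_k)]$ gives $b\leq2\|a\|$. For the pair $(\frac n{n-1}V,2M)$, we apply \eqref{eq:laplace} to $a$ itself. Indeed, $b_j(a_i)\leq2M$, and $\frac1n\sum_{i,j}v_j(a_i)\leq\frac n{n-1}V$ by \eqref{eq:bv}.

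\paragraph{Second step: the tails.}
This is the standard Cram\'er--Chernoff argument \cite[Chapter 2]{BLM13}. Let $v,\rho>0$, and let $S$ satisfy $\ln\E e^{\lambda S}\leq v\lambda^2K(\lambda\rho)$ for all $\lambda\geq0$. By Markov's inequality,
$$\ln\PP(S\geq t)\leq\inf_{\lambda\geq0}\cro{v\lambda^2K(\lambda\rho)-\lambda t}=-\frac v{\rho^2}h\pa{\frac{\rho t}v},$$
the infimum being attained at $\lambda=\rho^{-1}\ln(1+\rho t/v)$. Since $k!\geq2\cdot3^{k-2}$ for $k\geq 2$, the quantity $v\lambda^2K(\lambda\rho)$ is at most
\begin{equation}
\label{eq:gamma}
\psi(\lambda)=\frac{v\lambda^2}{2(1-c\lambda)},\qquad0\leq\lambda<1/c,
\end{equation}
with $c=\rho/3$. For $\lambda=t/(v+ct)$, one has $\psi(\lambda)-\lambda t=-t^2/(2(v+ct))$. For $t=\sqrt{2vx}+cx$ and $\lambda=r/(1+cr)$ with $r=\sqrt{2x/v}$, one has $\psi(\lambda)-\lambda t=-x$. This proves \eqref{eq:mainBennett} and \eqref{eq:mainBernstein} for each of the four pairs of parameters.

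Corollary \ref{coro:two} follows by applying the theorem to $a$ and to $-a$, which have the same $\sigma$, $V$ and $M$.

\subsection{Proof of Proposition \ref{prop:opt}}

\paragraph{First item.}
Here $d_{i,j}=\ind{i=j}-1/n$, so that $\E Z_n=\sigma^2=b=1$. For $0\leq k\leq n$, one has $\E\binom{Z_n}k=\binom nk\frac{(n-k)!}{n!}=\frac1{k!}$. With $\theta=e^\lambda-1$, this gives
$$\E e^{\lambda Z_n}=\E(1+\theta)^{Z_n}=\sum_{k=0}^n\frac{\theta^k}{k!}=e^\theta\,\PP(N_\theta\leq n),$$
which is \eqref{eq:fixed}. As $\lambda\to0$, the last term of \eqref{eq:fixed} is $O(\lambda^{n+1})$. Since $n\geq3$, the left-hand side of \eqref{eq:fixed} equals $\lambda^2/2+\lambda^3/6+O(\lambda^4)$. On the other hand, $v\lambda^2K(\lambda\rho)=v\lambda^2/2+v\rho\lambda^3/6+O(\lambda^4)$. A bound with parameters $(v,\rho)$ therefore forces $v\geq1$, and $\rho\geq1$ if $v=1$.

The upper bound on the tail is \eqref{eq:mainBennett}. For the lower bound, the formula for derangements and $k!\leq e\sqrt k\,(k/e)^k$ give, when $n-k\geq2$,
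$$\PP(Z_n=k)=\frac1{k!}\sum_{r=0}^{n-k}\frac{(-1)^r}{r!}\geq\frac1{3\,k!}\geq\frac{e^{k-1}k^{-k}}{3\sqrt k}=\frac{e^{-h(k-1)}}{3\sqrt k}.$$

\paragraph{Second item.}
Fix a positive integer $\theta$, and let $k=\lfloor\sqrt{\theta n}\rfloor$ with $n$ large. Take $a_{i,j}=(1-2\cdot\ind{i\leq k})(1-2\cdot\ind{j\leq k})$. Then $M=1$ and $Z_n=n-4k+4H_n$, where $H_n$ is the number of $i\leq k$ such that $\Pi(i)\leq k$. The $r$-th factorial moment of $H_n$ is
$$\frac{[k(k-1)\cdots(k-r+1)]^2}{n(n-1)\cdots(n-r+1)},$$
which tends to $\theta^r$ as $n\to\infty$. Hence $Z_n-\E Z_n$ converges in distribution to $4(N_\theta-\theta)$, and $\sigma^2\to16\theta$. Take $x=\theta z$ with $z>0$ in the assumed inequality. By the portmanteau theorem,
$$\PP\Big(N_\theta-\theta>\theta\big(\sqrt{c_1z}+c_2z/4\big)\Big)\leq Ce^{-\theta z}.$$
By Cram\'er's theorem, $\theta^{-1}\ln\PP(N_\theta-\theta>\theta u)\to-h(u)$ as $\theta\to\infty$, for each $u>0$. Therefore
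$$h\big(\sqrt{c_1z}+c_2z/4\big)\geq z\qquad\text{for all }z>0.$$
Since $h(u)=u^2/2-u^3/6+O(u^4)$, letting $z\to0$ gives $c_1\geq2$. If $c_1=2$, the left-hand side equals $z+\sqrt2\,(c_2/4-1/3)z^{3/2}+O(z^2)$, whence $c_2\geq4/3$.

\subsection{Proof of Theorem \ref{thm:rand}}

Let $\xi_{i,j}=Y_{i,j}-\E Y_{i,j}$. Conditioning on $\Pi$ and using \eqref{eq:weights}, we find
\begin{equation}
\label{eq:varS}
\Var(S_n)=\frac1n\sum_{i,j}\pa{v_{i,j}+\E\xi_{i,j}^2}=\frac1n\sum_{i,j}\cro{\pa{v_{i,j}-b_{i,j}^2}+\E W_{i,j}^2},
\end{equation}
where $v_{i,j}-b_{i,j}^2\geq0$ by \eqref{eq:bv}. We claim that, for all $\lambda>0$,
\begin{equation}
\label{eq:randLaplace}
\ln\E e^{\lambda(S_n-\E S_n)}\leq\frac{\lambda^2}n\sum_{i,j}\cro{\pa{v_{i,j}-b_{i,j}^2}K(\lambda b_{i,j})+\E\big[W_{i,j}^2K(\lambda W_{i,j})\big]}.
\end{equation}
Set $\eta_{i,j}=\ln\E e^{\lambda\xi_{i,j}}$, which is non-negative by Jensen's inequality. If some $\eta_{i,j}$ is infinite, so is the right-hand side of \eqref{eq:randLaplace}. Otherwise, by independence of the rows, the left-hand side equals $L_n(\lambda d+\eta)$. By \eqref{eq:perm}, \eqref{eq:increment} and \eqref{eq:size}, it is at most
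$$\frac1n\sum_{i,j}\cro{\lambda^2v_{i,j}K(\lambda b_{i,j})+e^{\lambda b_{i,j}}\pa{e^{\eta_{i,j}}-1}}.$$
Since $\E W_{i,j}=b_{i,j}$, one has
$$\lambda^2\E\big[W_{i,j}^2K(\lambda W_{i,j})\big]=e^{\lambda b_{i,j}+\eta_{i,j}}-1-\lambda b_{i,j}
=\lambda^2b_{i,j}^2K(\lambda b_{i,j})+e^{\lambda b_{i,j}}\pa{e^{\eta_{i,j}}-1},$$
and \eqref{eq:randLaplace} follows.

Under the assumption of the first item, $b_{i,j}=\E W_{i,j}\leq c$, and $c>0$ because $S_n$ is not constant. By \eqref{eq:varS} and the monotonicity of $K$, the right-hand side of \eqref{eq:randLaplace} is at most $\Var(S_n)\lambda^2K(\lambda c)$. We conclude as in the second step of Section \ref{sct:proofmain}.

For the second item, we use $u^2K(u)\leq u^2/2+\sum_{k\geq3}u_+^k/k!$, which holds for all real $u$. For $0<\lambda<1/c$, the right-hand side of \eqref{eq:randLaplace} is then at most
$$\frac{v\lambda^2}2+\sum_{k\geq3}\frac{v\lambda^kc^{k-2}}2=\frac{v\lambda^2}{2(1-c\lambda)}.$$
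This is the function \eqref{eq:gamma}, and the computation following it gives the stated bound.

\subsection{Proof of Proposition \ref{prop:test}}

We first work conditionally on the sample. If $\sigma=0$, then $T^\Pi=q_{1-\alpha}=c_\alpha=0$. Otherwise, \eqref{eq:mainBernstein} with $x=\ln(1/\alpha)$ shows that $T^\Pi>c_\alpha$ has conditional probability at most $\alpha$. In both cases $q_{1-\alpha}\leq c_\alpha$. The test based on $c_\alpha$ thus rejects only when the permutation test does, and it has level $\alpha$.

It remains to bound $\PP(T\leq c_\alpha)$. Since $d$ is an orthogonal projection of $a$,
$$\E\sigma^2\leq\frac1{n-1}\sum_{i,j}\E a_{i,j}^2=\frac n{n-1}\E[\varphi^2(X_1^1,X_1^2)]+n\,\E[\varphi^2(X_1^1,X_2^2)]\leq ns^2 .$$
By Markov's inequality, $\sigma^2\leq2ns^2/\beta$ with probability at least $1-\beta/2$. On this event, by \eqref{eq:bM}, $c_\alpha$ is at most the sum of the first two terms on the right-hand side of \eqref{eq:power}.

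Next, \cite[Lemma 3.1]{Alb19} states that, for $n\geq4$,
$$\Var(T)\leq\frac1n\pa{\sqrt{\E[\varphi^2(X_1^1,X_1^2)]}+2\sqrt{\E[\varphi^2(X_1^1,X_2^2)]}}^2,$$
which is at most $5s^2/n$ by the Cauchy--Schwarz inequality. By Chebyshev's inequality, $T>\E T-s\sqrt{10/(n\beta)}$ with probability at least $1-\beta/2$. Under \eqref{eq:power}, one has $T>c_\alpha\geq q_{1-\alpha}$ on the intersection of these two events, which has probability at least $1-\beta$.

\begin{thebibliography}{BLM13}

\bibitem[Alb19]{Alb19}
M.~Albert.
\newblock Concentration inequalities for randomly permuted sums.
\newblock In {\em High Dimensional Probability VIII}, pages 341--383. Springer, 2019. Statements are numbered as in arXiv:1805.03579.

\bibitem[APS22]{APS22}
R.~Adamczak, B.~Polaczyk, and M.~Strzelecki.
\newblock Modified log-Sobolev inequalities, Beckner inequalities and moment estimates.
\newblock {\em Journal of Functional Analysis}, 282, 2022. arXiv:2007.10209.

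\bibitem[Bar24]{Bar24}
R.~F. Barber.
\newblock Hoeffding and Bernstein inequalities for weighted sums of exchangeable random variables.
\newblock {\em Electronic Communications in Probability}, 29:1--13, 2024.

\bibitem[BC24]{BC24}
A.~Bristiel and P.~Caputo.
\newblock Entropy inequalities for random walks and permutations.
\newblock {\em Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 60, 2024. Statements are numbered as in arXiv:2109.06009.

\bibitem[BDR15]{BDR15}
B.~Bercu, B.~Delyon, and E.~Rio.
\newblock {\em Concentration inequalities for sums and martingales}.
\newblock Springer, 2015.

\bibitem[Ben62]{Ben62}
G.~Bennett.
\newblock Probability inequalities for the sum of independent random variables.
\newblock {\em Journal of the American Statistical Association}, 57:33--45, 1962.

\bibitem[BLM13]{BLM13}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\newblock {\em Concentration inequalities: A nonasymptotic theory of independence}.
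\newblock Oxford University Press, 2013.

\bibitem[Cha07]{Cha07}
S.~Chatterjee.
\newblock Stein's method for concentration inequalities.
\newblock {\em Probability Theory and Related Fields}, 138:305--321, 2007.

\bibitem[CLL06]{CLL06}
E.~Carlen, E.~H. Lieb, and M.~Loss.
\newblock An inequality of Hadamard type for permanents.
\newblock {\em Methods and Applications of Analysis}, 13(1), 2006.

\bibitem[Ebe16]{Ebe16}
S.~Eberhard.
\newblock Product mixing in the alternating group.
\newblock {\em Discrete Analysis}, 2016. arXiv:1512.03517.

\bibitem[GI14]{GI14}
L.~Goldstein and \"U.~I\c{s}lak.
\newblock Concentration inequalities via zero bias couplings.
\newblock {\em Statistics \& Probability Letters}, 86:17--23, 2014. arXiv:1304.5001.

\bibitem[HC78]{HC78}
S.~T. Ho and L.~H.~Y. Chen.
\newblock An $L_p$ bound for the remainder in a combinatorial central limit theorem.
\newblock {\em The Annals of Probability}, 6(2):231--249, 1978.

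\bibitem[HLP52]{HLP52}
G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya.
\newblock {\em Inequalities}.
\newblock Cambridge University Press, second edition, 1952.

\bibitem[Hoe51]{Hoe51}
W.~Hoeffding.
\newblock A combinatorial central limit theorem.
\newblock {\em The Annals of Mathematical Statistics}, 22(4):558--566, 1951.

\bibitem[LK26]{LK26}
S.~Lee and I.~Kim.
\newblock A sharper Hoeffding bound for weighted sums of exchangeable random variables.
\newblock arXiv:2608.04900, 2026.

\bibitem[MN59]{MN59}
M.~Marcus and M.~Newman.
\newblock On the minimum of the permanent of a doubly stochastic matrix.
\newblock {\em Duke Mathematical Journal}, 26:61--72, 1959.

\bibitem[Pol23]{Pol23}
B.~Polaczyk.
\newblock Concentration bounds for sampling without replacement and Hoeffding statistics.
\newblock arXiv:2301.03096, 2023.

\bibitem[Sch78]{Sch78}
A.~Schrijver.
\newblock A short proof of Minc's conjecture.
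\newblock {\em Journal of Combinatorial Theory, Series A}, 25:80--83, 1978.

\end{thebibliography}

\end{document}
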